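# Worst-Case Pricing of Several Products for a Logit Demand Model with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a seller who prices $n$ substitutable products under multinomial logit demand with network effects and expects the least profitable sales equilibrium to arise. Du, Cooper, and Wang solved this problem for one product of nonnegative quality. We solve it for any number of products with arbitrary qualities and a common network sensitivity, by an exact reduction to a one-dimensional search over convex programs. We characterize when optimal prices exist, construct optimal or $\epsilon$-optimal prices, and analyze weak and strong network effects. For unequal network sensitivities, we determine the optimal revenue to within an additive constant.

Keywords: Multi-Product Pricing, Multinomial Logit, Network Effect, Equilibrium Selection

## 1 Introduction

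This paper concerns the pricing of a product line in which each product becomes more attractive as its own sales grow. A publisher with several multi-player games is an example. The games compete for the same customers, and each is more enjoyable when it has more players.

Sales of such products solve a fixed point equation, which may have several solutions at the same prices. A cautious seller will judge prices by the least profitable solution. Du, Cooper, and Wang [6] solved this worst-case problem for one product under logit demand. Their Theorem 4.1 assumes nonnegative intrinsic quality, and a remark extends it to mildly negative quality or sufficiently strong network effects. It says that the seller should either use the best-case price or price just below the point at which a low-sales equilibrium disappears.

With one product and a positive price, the worst equilibrium is the smallest one. With $n$ products, equilibria need not be ordered. Each product can lie on either of two branches of its equilibrium equation, which gives $2^n$ combinations. Removing one bad equilibrium may leave another, and moving customers between products changes revenue even when total sales stay fixed.

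We ask three questions. (i) Can the worst-case problem be solved exactly for several products? (ii) What form do the prices take? (iii) How much do additional products help a seller who must guard against every equilibrium?

Our main result, Theorem 4.1, answers the first two for any $n$, arbitrary real qualities, and a common network sensitivity $\alpha$. We relax the problem by retaining just one equilibrium for each price vector, and prove that the relaxation is exact. Once the sales of the highest-quality product are fixed, the relaxation reduces to a convex program. Each of its solutions either gives optimal prices, or gives prices that become nearly optimal after a small discount on that one product. For identical products, at most two distinct prices are needed.

For the third question, fix $n$ and the qualities. As $\alpha$ grows, the extra revenue from all products other than the best one is positive but doubly exponentially small. When network sensitivities differ across products, we do not obtain an exact solution. We prove instead that the better of two simple policies comes within $3/2$ of the optimal revenue, in units where market size and price sensitivity equal one.

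We close with a brief account of related work. The multi-product model comes from Du, Cooper, and Wang [5]; see also the dissertation [4]. The paper [5] treats the best case, and shows that identical products should receive either one common price or one low price and a common high price. Our Corollary 4.2 is the worst-case counterpart. From [5] we borrow the second-order argument that at most one product can have large sales. From [6] we borrow the idea of pricing just below a tipping point. Using sales as the decision variables is standard in logit pricing [3, 9], and separating two branches of the equilibrium equation is familiar from the mean-field Potts model [1].

Logit choice with network effects is also studied in [2, 10, 12]. Gordon et al. [8] examine the risk of coordination failure for a single product under general taste distributions. Worst-equilibrium objectives appear in contracting with externalities [11] and in the pricing of public goods [7]. We are not aware of an earlier exact solution of the problem below for general $n$.

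## 2 The Model

A seller offers products $1,\dots,n$ at prices $p\in\mathbb R^n$ to a unit mass of customers. Product $i$ has quality $y_i\in\mathbb R$ and sales $q_i$, and its mean utility is $y_i-p_i+\alpha q_i$, where $\alpha>0$. Not purchasing has mean utility zero and share $q_0=1-\sum_{i=1}^n q_i$. Under logit choice, an *equilibrium* is a solution of

$$q_i=\frac{\exp(y_i-p_i+\alpha q_i)}{1+\sum_{k=1}^n\exp(y_k-p_k+\alpha q_k)},\qquad i=1,\dots,n. \tag{1}$$

The set $Q(p)$ of equilibria is compact, and it is nonempty by Brouwer's theorem. We count every equilibrium, whether or not it is stable. The best-case and worst-case problems are

$$\overline\pi=\sup_p\ \max_{q\in Q(p)}p\cdot q, \tag{BC}$$

$$\underline\pi=\sup_p\ \underline\pi(p),\qquad \underline\pi(p)=\min_{q\in Q(p)}p\cdot q. \tag{WC}$$

Because qualities may be negative, constant unit costs can be absorbed into them. We label the products so that $y_1\ge\dots\ge y_n$. Product 1 is the *leader* and the others are *followers*. The index $i$ ranges over all products and $j$ over followers.

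## 3 Preliminary Analysis

In this section we construct a relaxation of (WC). A vector $q$ with $q_0,q_1,\dots,q_n>0$ is an equilibrium for exactly one price vector, namely

$$p_i(q)=y_i+\alpha q_i-\log q_i+\log q_0. \tag{2}$$

Its revenue is

$$\widetilde\pi(q)=\sum_i\left(y_iq_i+\alpha q_i^2-q_i\log q_i\right)+(1-q_0)\log q_0. \tag{3}$$

We extend $\widetilde\pi$ continuously to $q_i=0$. Then $\overline\pi$ is the maximum of $\widetilde\pi$ over $\{q\ge0:q_0>0\}$. The derivatives of $\widetilde\pi$ are

$$g_i:=\frac{\partial\widetilde\pi}{\partial q_i}=p_i(q)+\alpha q_i-\frac1{q_0}, \tag{4}$$

$$\Delta^{\mathsf T}\nabla^2\widetilde\pi\,\Delta=\sum_i\Big(2\alpha-\frac1{q_i}\Big)\Delta_i^2-\frac{1+q_0}{q_0^2}\Big(\sum_i\Delta_i\Big)^2. \tag{5}$$

Define the *weights* $w_i=e^{y_i-p_i}$ and the function $\psi(u)=ue^{-\alpha u}$. Equation (1) becomes

$$\psi(q_i)=w_iq_0,\qquad i=1,\dots,n. \tag{6}$$

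The function $\psi$ is increasing and concave on $[0,1/\alpha]$, and it decreases afterwards. Let $L:[0,1/(e\alpha)]\to[0,1/\alpha]$ be the inverse of its increasing branch. Then $L$ is increasing and convex, every solution of $\psi(u)=v$ has $u\ge L(v)$, and

$$v\le L(v)\le ev,\qquad vL'(v)=\frac{L(v)}{1-\alpha L(v)}. \tag{7}$$

For weights with $w_1>0$ and $0\le w_j\le w_1$, put

$$G(t)=t+\sum_jL(w_jt),\qquad S_w(\sigma)=\sigma+G\big(\psi(\sigma)/w_1\big). \tag{8}$$

Thus $S_w(\sigma)$ is the population needed to sustain leader sales $\sigma$ when all followers are on the increasing branch. Call $\sigma$ a *root* if $S_w(\sigma)=1$. The *associated point* has $q_1=\sigma$, $q_0=\psi(\sigma)/w_1$, and $q_j=L(w_jq_0)$. The associated points are exactly the solutions of (6) in which no follower sells more than $1/\alpha$. A smallest root exists because $S_w(0)=0$ and $S_w(1)>1$.

Let $K$ be the set of $q$ with $q_0,q_1>0$ such that

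$$0\le q_j\le L(\psi(q_1))\quad\text{for all } j, \tag{K1}$$

$$S(\sigma;q)\le1\quad\text{for all }\sigma\in(0,q_1]. \tag{K2}$$

Here $S(\cdot\,;q)$ is $S_w$ for the weights $w_i=\psi(q_i)/q_0$. Explicitly,

$$S(\sigma;q)=\sigma+\kappa q_0+\sum_jL\big(\kappa\psi(q_j)\big),\qquad \kappa=\frac{\psi(\sigma)}{\psi(q_1)}. \tag{9}$$

Condition (K1) implies $q_j\le q_1$ and $S(q_1;q)=1$. We call $q\in K$ *clear* if $S(\sigma;q)<1$ for every $\sigma\in(0,q_1)$, and a *tipping point* otherwise. The point associated with a root $s$ belongs to $K$ whenever $S_w\le1$ on $(0,s]$.

**Lemma 3.1.**

1. *If $q_0>0$, $0<q_1\le1/\alpha$, and $0\le q_j\le q_1$ for all $j$, then $q$ is a clear point of $K$.*
2. *For each $s$, the set $\{q\in K:q_1=s\}$ is convex. A point stays in this set if sales are transferred from a follower to the no-purchase option. It also stays in the set after a sufficiently small transfer from one follower to another with strictly smaller sales.*

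Let $I$ denote the set $K$ when product 1 is sold alone. For one product, (K2) says that $p_1(\sigma)\ge p_1(q_1)$ for all $\sigma\le q_1$. Since $p_1'(\sigma)=\alpha-1/(\sigma(1-\sigma))$, we have

$$I=(0,1)\ \text{ if }\alpha\le4,\qquad I=(0,q^L]\cup[q^M,1)\ \text{ if }\alpha>4.$$

As in [6], $q^L=1/2-\sqrt{1/4-1/\alpha}$, and $q^M>1-q^L$ is the other quantity whose single-product price equals $p^L:=p_1(q^L)$. By Lemma 3.1, for every $n$ the set of values of $q_1$ on $K$ is $I$.

Our relaxation is

$$\pi^*=\max\{\widetilde\pi(q):q\in K\}. \tag{P}$$

**Proposition 3.2.** *The maximum in* (P) *is attained and is positive. For every price vector $p$, there is a clear point $q\in K$ with $\widetilde\pi(q)\ge\underline\pi(p)$. In particular, $\underline\pi\le\pi^*$.*

All proofs appear in Section 5.

## 4 Main Results

We first solve (WC), and then examine how the solution depends on the network effect. For $s\in I$, define

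$$V(s)=\max\big\{\widetilde\pi(q):q\in K,\ q_1=s,\ q_j\le1/(2\alpha)\text{ for all }j\big\}. \tag{10}$$

By Lemma 3.1 and (3), this problem maximizes a strictly concave function over a nonempty convex set.

**Theorem 4.1.** *Let $n\ge1$, let $y_1\ge\dots\ge y_n$ be real, and let $\alpha>0$ be the common network sensitivity. Then*

$$\underline\pi=\pi^*=\max_{s\in I}V(s).$$

*Every maximizer $q^*$ of* (P) *has $0<q_j^*\le1/(2\alpha)$ for all $j$. Put $p^*=p(q^*)$.*

1. *If $q^*$ is clear, then $p^*$ is optimal for* (WC)*, $q^*$ is a worst equilibrium at $p^*$, and $p_i^*=1/q_0^*-\alpha q_i^*$ for all $i$.*
2. *If $q^*$ is a tipping point, then $p^*$ has exactly two equilibria and is not optimal. For every $\epsilon>0$, the prices $p^\epsilon=(p_1^*-\epsilon,p_2^*,\dots,p_n^*)$ have a unique equilibrium, and $\underline\pi(p^\epsilon)=\underline\pi-O(\epsilon)$ as $\epsilon\downarrow0$. Also, $p_j^*\ge1/q_0^*-\alpha q_j^*$ for all $j$.*

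*Problem* (WC) *has an optimal solution if and only if* (P) *has a clear maximizer.*

It follows that $\underline\pi=\overline\pi$ exactly when some best-case sales vector lies in $K$. The function $V$ need not be unimodal, so the search over $s$ must be global.

For $n=1$, the theorem says that $\underline\pi=\max_I\widetilde\pi$, and the only possible tipping point is $q^M$. Together with the unimodality established in [6] for $y_1\ge0$, this recovers Theorem 4.1 of that paper. Our theorem also covers a situation that cannot occur there: optimal prices may exist although $\underline\pi<\overline\pi$. For example, take $n=1$, $y_1=-4$, and $\alpha=8$. Then $p^L<0$, so every maximizer lies in $(0,q^L]$ and is clear. Numerically, $\underline\pi\approx0.007$ and $\overline\pi\approx0.92$.

For identical products, (P) reduces to two variables, whatever the value of $n$.

**Corollary 4.2.** *Suppose in addition that $n\ge2$ and $y_1=\dots=y_n$. Every maximizer of* (P) *satisfies*

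$$q_2^*=\dots=q_n^*\le q_1^*,\qquad p_2^*=\dots=p_n^*\ge p_1^*+\alpha(q_1^*-q_2^*).$$

Next we compare weak and strong network effects. Let $R_i$ be the optimal worst-case revenue when product $i$ is sold alone.

**Theorem 4.3.** *Consider the setting of Theorem 4.1.*

1. *If $\alpha\le3.4$, then $\underline\pi=\overline\pi$ for all $n$ and $y$.*
2. *Fix $n\ge2$ and $y$, and let $\alpha\to\infty$. Then $\overline\pi\sim\alpha$ and $\underline\pi=\log\alpha+y_1+1+o(1)$. For all large $\alpha$, every maximizer of* (P) *is a tipping point, and*

$$\min_jp_j^*\ge(1-o(1))\frac{e^{\alpha-1}}{\alpha},\qquad 0<\underline\pi-R_1\le\exp\Big(-(1-o(1))\frac{e^{\alpha-1}}\alpha\Big).$$

We do not claim that $3.4$ is the best constant. Part 2 says that a cautious seller facing strong network effects keeps every product on offer, but prices the followers exponentially high.

Finally, let product $i$ have its own sensitivity $\alpha_i$ in (1). Let $R_0$ be the optimal revenue without network effects. It is known that $R_0e^{R_0}=\sum_ie^{y_i-1}$ and that the uniform price $1+R_0$ attains $R_0$; see [9]. Separating the network terms in (3) gives

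$$\widetilde\pi(q)\le R_0+\sum_i\alpha_iq_i^2. \tag{11}$$

**Theorem 4.4.** *For any $n$, real $y_i$, and sensitivities $\alpha_i>0$, let $M=\max\{R_0,R_1,\dots,R_n\}$. Then $M\le\underline\pi\le M+3/2$.*

The seller therefore loses at most $3/2$ by taking the better of two policies: ignore network effects and charge a uniform price, or concentrate on one product.

## 5 Proofs and Auxiliary Results

We write $x_i=\alpha q_i$ and $\delta_j=\log(w_1/w_j)$. For fixed weights, define the following functions of $t$:

$$z_j=\alpha L(w_jt),\qquad d_j=\frac{L(w_jt)}{1-z_j},\qquad \eta_j=\frac1{(1-z_j)^2},\qquad d_0=t,\quad\eta_0=1.$$

Let $D=d_0+\sum_jd_j$ and $\bar\eta=(d_0+\sum_jd_j\eta_j)/D$. When all $z_j<1$, (7) gives

$$D=tG'(t)\ge G(t),\qquad td_j'=\eta_jd_j,\qquad tD'=\bar\eta D.$$

With $t=\psi(\sigma)/w_1$, it follows that

$$S_w'(\sigma)=1-\Big(\alpha-\frac1\sigma\Big)D,\qquad S_w''(\sigma)=\frac D{\sigma^2}\big[(\alpha\sigma-1)^2\bar\eta-1\big]. \tag{12}$$

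If $q\in K$ and $x_1>1$, then (K1) gives $x_j<1$, and (K2) gives $S'(q_1;q)\ge0$. Since $D(q_0)\ge1-q_1$, we obtain

$$(x_1-1)D(q_0)\le q_1,\qquad \alpha-x_1\le\frac{x_1}{x_1-1}. \tag{13}$$

**Proof of Lemma 3.1.** The function $S(\cdot\,;q)$ is strictly increasing on $(0,1/\alpha]$. This proves part 1. It also shows that (K2) need only be checked for $\sigma\in[1/\alpha,s]$, where $\kappa\ge1$.

Fix such a $\sigma$, and let $\Lambda(u)=L(\kappa\psi(u))$ for $0\le u\le L(\psi(s))$. Then $\Lambda(u)\ge u$. In the interior of this interval,

$$\Lambda'(u)=\frac{\kappa\psi'(u)}{\psi'(\Lambda(u))}\ge\kappa,\qquad(\log\Lambda')'(u)=A(\Lambda(u))\Lambda'(u)-A(u)\ge0,$$

where $A(u)=-\psi''(u)/\psi'(u)=\alpha(2-\alpha u)/(1-\alpha u)$ is positive and increasing. So $\Lambda$ is convex with slope at least $\kappa$. Hence (9) is convex in the followers' sales, and neither transfer increases it. Both transfers preserve (K1). $\square$

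**Proof of Proposition 3.2.** The set $K\cup\{0\}$ is closed relative to $\{q\ge0:q_0>0\}$, and $\widetilde\pi\to-\infty$ as $q_0\to0$. Moreover, $\widetilde\pi(0)=0$, while $(s,0,\dots,0)\in K$ has positive revenue for small $s$. So the maximum is attained and is positive.

Given $p$, let product $k$ have the largest weight, and exchange $w_1$ and $w_k$. The smallest root for the new weights gives a clear point $q\in K$. Exchanging its coordinates $1$ and $k$ gives some $q'\in Q(p)$, by (6). Finally, $\widetilde\pi(q)-\widetilde\pi(q')=(y_1-y_k)(q_1-q_k)\ge0$. $\square$

**Proof of Theorem 4.1.** We use Lemmas 5.1–5.3 below. Write $q=q^*$ and $S=S(\cdot\,;q)$. Lemma 5.3 gives $0<x_j\le1/2$, so $\pi^*=\max_IV$.

For any equilibrium $q'$ and follower $j$, put $a=\alpha q_1'$ and $b=\alpha q_j'$. By (6),

$$b-\log b=a-\log a+\delta_j. \tag{14}$$

*Suppose $q$ is clear.* We first show that $g=0$. If $x_1<1$, this is part of Lemma 5.3. Otherwise that lemma gives $x_j<1/4$, $\delta_j>3/4$, and $S'(q_1)>0$. Then (K1) holds near $q$, and (9) is smooth there. For sales vectors near $q$, the function (9) remains increasing for $\sigma$ near $q_1$, and it remains below $1$ for all smaller $\sigma$. So $q$ is interior to $K$ and $g=0$. The price formula follows from (4).

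Now let $q'\in Q(p^*)$ with $q'\ne q$. If $q_0'<q_0$, Lemma 5.1 gives $\widetilde\pi(q')\ge\widetilde\pi(q)$. We show that $q_0'\ge q_0$ is impossible. It would imply

$$q_i'\ge L(w_iq_0')\ge L(\psi(q_i))\quad\text{for all }i. \tag{15}$$

In particular, $q_j'\ge q_j$ for all $j$, so $q_1'<q_1$. Since $q$ is clear, $q_1'$ is not a root. Hence some follower $j$ has $b>1$. Also $x_1>1$, because otherwise (15) would give $q_1'\ge q_1$.

Lemma 5.3 now gives $\delta_j\ge x_1-x_j>0$. Since $u-\log u$ increases for $u\ge1$, (14) forces $b>a$. Therefore

$$b-a=\delta_j+\log(b/a)>x_1-x_j.$$

No share other than those of products $1$ and $j$ has decreased, so $a+b\le x_1+x_j$. Subtracting gives $a<x_j$. This contradicts (15) and (K1), which give $q_1'\ge L(\psi(q_1))\ge q_j$. We conclude that $\underline\pi(p^*)=\pi^*$.

*Suppose $q$ is a tipping point.* Then $x_1>1$ by Lemma 3.1. Lemma 5.3 gives $g_j\ge0$, which is the stated price bound. It also gives $\delta_j>3/4$, so Lemma 5.2 applies.

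A root $\sigma^*<q_1$ is a local maximum of $S$. Hence $S'(\sigma^*)=0$ and $1/\alpha<\sigma^*\le\sigma^c$. By strict concavity, it is the only root in $(0,\sigma^c]$. Thus $q_1>\sigma^c$, and in particular $x_1>7/4$. Since $S'(q_1)>0$, convexity gives $S'>0$ on $[q_1,\infty)$. So the roots are exactly $\sigma^*$ and $q_1$.

Next we show that, for any $\epsilon\ge0$, no equilibrium at $p^\epsilon$ has a follower with $b>1$. At these prices $\delta_j>x_1-1/4>3/2$. If $b>1$, then (14) gives $b-\log b>5/2$, so $b>e$. Using $2a-\log a\ge1+\log2$ and then (13), we find

$$a+b=(2a-\log a)+\delta_j+\log b>x_1+\frac74+\log2>x_1+\frac73>\alpha.$$

This is impossible because total sales are less than one. So every equilibrium at $p^\epsilon$ is associated with a root.

At $\epsilon=0$ there are therefore exactly two equilibria. The one associated with $\sigma^*$ lies in $K$ and has $S'(\sigma^*)=0$. By Lemma 5.3 it is not a maximizer of (P). Hence $\underline\pi(p^*)<\pi^*$.

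For $\epsilon>0$, the leader's weight is larger, so the new function $S_\epsilon$ satisfies $S_\epsilon<S\le1$ on $(0,q_1]$. Since $D$ is increasing in $t$, (12) gives $S_\epsilon'\ge S'>0$ on $[q_1,\infty)$. The root is thus unique. By the implicit function theorem, it equals $q_1+O(\epsilon)$, and so $\underline\pi(p^\epsilon)=\pi^*-O(\epsilon)$.

In both cases, Proposition 3.2 now yields $\underline\pi=\pi^*$. If (WC) has an optimal solution, the same proposition supplies a clear maximizer of (P). The converse is part 1. $\square$

**Lemma 5.1.** *Let $q\in K$ have positive coordinates, and let $q'\in Q(p(q))$ satisfy $q_0'<q_0$. With $g$ evaluated at $q$,*

$$\widetilde\pi(q')-\widetilde\pi(q)\ge g\cdot(q'-q).$$

*The inequality is strict if $x_1\le1$.*

*Proof.* Put $\Delta=q'-q$ and $r=q_0'/q_0<1$, so that $\sum_i\Delta_i=(1-r)q_0$. The two equilibria have the same prices, so (4) gives

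$$\widetilde\pi(q')-\widetilde\pi(q)-g\cdot\Delta=\sum_iB_i,\qquad B_i=(1-r)q_i+(1-x_i)\Delta_i.$$

If $x_i<1$, then $q_i'\ge L(r\psi(q_i))$. Convexity of $L$ and (7) give

$$-\Delta_i\le\frac{(1-r)q_i}{1-x_i}, \tag{16}$$

so $B_i\ge0$. If $x_i=1$, then $B_i>0$.

The remaining possibility is $i=1$ and $x_1>1$. Then (16) holds for every follower, so

$$\Delta_1=(1-r)q_0-\sum_j\Delta_j\le(1-r)D(q_0).$$

By (13), $B_1\ge0$. Finally, some $\Delta_i$ is positive, and if $x_1\le1$ the corresponding $B_i$ is positive. $\square$

**Lemma 5.2.** *Suppose $\delta_j\ge3/4$ for all $j$. Then $z_j<1/4$ at $t=\psi(\sigma)/w_1$ for every $\sigma>0$. Moreover, there is $\sigma^c\in(7/(4\alpha),2/\alpha]$ such that $S_w$ is strictly concave on $[1/\alpha,\sigma^c]$ and strictly convex on $[\sigma^c,\infty)$.*

*Proof.* We have $z_je^{-z_j}=\alpha\psi(\sigma)e^{-\delta_j}\le e^{-7/4}<\frac14e^{-1/4}$. Hence $z_j<1/4$ and $1\le\bar\eta<16/9$.

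Put $x=\alpha\sigma$ and $h(x)=(x-1)^2\bar\eta$. Then $h<1$ on $[1,7/4]$, $h(2)\ge1$, and $h>1$ on $(2,\infty)$. By (12), it suffices to show that $h$ is strictly increasing on $(1,2]$.

The derivative of $\log(d_j\eta_j)$ with respect to $\log t$ is $(1+2z_j)/(1-z_j)^2\le8/3$. The corresponding derivative is $1$ for $\log d_0$ and is at least $1$ for $\log D$. Therefore $d\log\bar\eta/d\log t\le5/3$. Since $d\log t/dx=-(1-1/x)$, on $(1,2]$ we have

$$(\log h)'(x)\ge\frac2{x-1}-\frac53\Big(1-\frac1x\Big)\ge2-\frac56>0.\qquad\square$$

**Lemma 5.3.** *Every maximizer $q$ of* (P) *has positive coordinates. In addition:*

1. *If $x_1<1$, then $g=0$ and $x_j\le1/2$ for all $j$.*
2. *If $x_1\ge1$, then $S'(q_1;q)>0$, and every follower satisfies $g_j\ge0$, $x_j<1/4$, and $\delta_j\ge x_1-x_j$.*

*Proof.* Suppose $x_1<1$. Take any nearby nonnegative vector and exchange its first coordinate with its largest. This does not reduce $\widetilde\pi$, and by Lemma 3.1 it gives a point of $K$. So $q$ is a local maximizer of $\widetilde\pi$ over nonnegative vectors. The infinite slope of $-u\log u$ at zero implies that $q$ is positive, and hence $g=0$. If $x_1\ge x_j>1/2$, then (5) is positive for a transfer between products $1$ and $j$, which is impossible. This proves part 1.

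Now suppose $x_1\ge1$. Until Step 4, discard all followers with zero sales. This leaves $S=S(\cdot\,;q)$ unchanged, and $q$ is a maximizer for the smaller problem. The transfers in Lemma 3.1 show that, for followers $j$ and $k$,

$$g_j\ge0,\qquad q_k>q_j\ \Longrightarrow\ g_k\ge g_j. \tag{17}$$

Hold the followers' weights fixed. Let $q(s)$ be the sales vector with leader sales $s$, no-purchase share $t(s)=G^{-1}(1-s)$, and follower sales $L(w_jt(s))$. Then $q(q_1)=q$, and all shares except the leader's decrease in $s$. For any leader weight, the point associated with a root $s$ is $q(s)$.

Let $s^+=\inf\{\sigma>q_1:S(\sigma)>1\}$. There are two cases.

- **(A)** $s^+>q_1$. Then $q(s^+)$ lies in $K$ and is an equilibrium at the same prices as $q$.
- **(B)** $s^+=q_1$. Increasing $w_1$ lowers $S$ strictly. The new smallest root exceeds $q_1$, and it tends to $q_1$ as the increase tends to zero. So $q(s)\in K$ along a sequence $s\downarrow q_1$.

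If there are followers, let $m$ be one with the largest sales, breaking ties in favor of the largest $g_j$. By (17), $g_m=\max_jg_j$. If there are none, Steps 1 and 2 are vacuous.

*Step 1: $x_m<1$ and $g_1\le g_m$.* Suppose not. If $x_m=1$, then (K1) forces $x_1=1$, so $g_1-g_m=y_1-y_m\ge0$. Thus $g_1\ge g_m$ in either event. For $s>q_1$, the vector $\Delta=q(s)-q$ satisfies $\sum_j|\Delta_j|\le\Delta_1$, so

$$g\cdot\Delta\ge(g_1-g_m)\Delta_1\ge0.$$

In case (A), Lemma 5.1 gives $\widetilde\pi(q(s^+))>\widetilde\pi(q)$, because either $g_1>g_m$ or $x_1=1$. In case (B) with $g_1>g_m$, a first-order expansion gives an improvement.

There remains case (B) with $x_1=x_m=1$. Since $L$ has infinite slope at $\psi(q_m)$, we have $q_0-t(s)=o(|\Delta_m|)=o(\Delta_1)$. Hence $\sum_i\Delta_i=o(\Delta_1)$, and $\Delta_j=o(\Delta_1)$ whenever $x_j<1$. Each product with $x_i=1$ has coefficient $\alpha$ in the first sum of (5). Taylor's theorem gives

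$$\widetilde\pi(q(s))-\widetilde\pi(q)\ge\frac\alpha2\Delta_1^2-o(\Delta_1^2).$$

This is positive for $s$ near $q_1$. Every case contradicts optimality.

*Step 2: bounds on the followers.* Let $\phi(x)=2x-\log x$. Then $g_1-g_m=y_1-y_m+\phi(x_1)-\phi(x_m)$, so Step 1 gives $\phi(x_m)\ge\phi(x_1)\ge2$. The convex function $\phi$ is below $2$ on $[1/4,1)$. Hence $x_j\le x_m<1/4$ for all $j$. Since $\phi$ decreases on $(0,1/4]$, we also have $\phi(x_j)\ge\phi(x_1)$. By (6),

$$\delta_j=\phi(x_j)-\phi(x_1)+x_1-x_j\ge x_1-x_j>\frac34. \tag{18}$$

Lemma 5.2 therefore applies, and both $S$ and $q(s)$ are smooth near $q_1$.

*Step 3: $S'(q_1)>0$.* If $q$ is a tipping point, a root below $q_1$ is a local maximum of $S$. By Lemma 5.2 it is the only root in $(0,\sigma^c]$, so $q_1>\sigma^c$. Strict convexity and $S(\sigma^c)\le S(q_1)$ then give $S'(q_1)>0$.

It remains to exclude a clear $q$ with $S'(q_1)=0$. Write $p=p(q)$, and define

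$$P(s)=p_1(q(s)),\qquad\Pi(s)=\widetilde\pi(q(s)),\qquad c(s)=\sum_jp_j\frac{d_j}D\bigg|_{t=t(s)}.$$

The followers' prices are constant along $q(s)$, and $t'(s)=-t/D$ and $q_j'(s)=-d_j/D$. Hence

$$P'=\alpha-\frac1s-\frac1D,\qquad\Pi'=P+sP'-c. \tag{19}$$

By (12), $P'(q_1)=0$. Just to the left of $q_1$, the inequality $S(s)<1$ is equivalent to $P(s)>p_1$. It follows that $P''(q_1)\ge0$.

If $w_1$ is decreased slightly, the smallest root falls below $q_1$. Because $q$ is clear, that root tends to $q_1$ as the decrease tends to zero. So $q(s)\in K$ along a sequence $s\uparrow q_1$, and optimality gives

$$\Pi'(q_1)=p_1-c(q_1)\ge0. \tag{20}$$

We claim that $c'(s)<0$ for $s\ge q_1$, provided there is a follower. Give index $0$ probability $\nu_0=t/D$ and follower $j$ probability $d_j/D$. Set $p_0=g_0=x_0=0$, and keep $p_j,g_j,x_j$ at their values at $q$. Differentiation and (4) give

$$\frac{dc}{d\log t}=\operatorname{Cov}(p,\eta)=\operatorname{Cov}(g,\eta)+\frac{\nu_0}{q_0}(\bar\eta-1)-\operatorname{Cov}(x,\eta).$$

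By (17), $g$ and $\eta$ are similarly ordered, so $\operatorname{Cov}(g,\eta)\ge0$. Since $0\le x_j<1/4$ and $\eta\ge1$,

$$\operatorname{Cov}(x,\eta)\le\mathbb E[x(\eta-1)]\le\frac{\bar\eta-1}4.$$

For $t\le q_0$ we have $D\le\frac43G(t)$, and convexity gives $G(t)/t\le G(q_0)/q_0<1/q_0$. Hence $\nu_0/q_0\ge3/4$. It follows that $dc/d\log t\ge(\bar\eta-1)/2>0$, which proves the claim. If there is no follower, then $c=0$, and $p_1>0$ because $\pi^*>0$.

With or without followers, we conclude that $p_1-c(s)>0$ for $s>q_1$. In case (A), the points $q$ and $q(s^+)$ have the same prices, so

$$\Pi(s^+)-\Pi(q_1)=\int_{q_1}^{s^+}\big(p_1-c(s)\big)\,ds>0.$$

In case (B) without followers, $\Pi'(q_1)>0$. In case (B) with followers, (20) holds and $\Pi''(q_1)=q_1P''(q_1)-c'(q_1)>0$. Each case contradicts optimality.

*Step 4: positivity.* Suppose follower $k$ was discarded. Give it a small weight $\zeta>0$, and multiply $w_1$ by $1+e\zeta$. By (7),

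$$\frac t{1+e\zeta}+L\Big(\frac{\zeta t}{1+e\zeta}\Big)\le t.$$

The new function $S_\zeta$ therefore satisfies $S_\zeta\le S$. Also, $S_\zeta=S+O(\zeta)$ uniformly near $q_1$. By Step 3, its first root in $[q_1,1)$ is $q_1+O(\zeta)$, and the associated point lies in $K$.

At that point, product $k$ has sales $\Theta(\zeta)$ and every other share has changed by $O(\zeta)$. By (3), revenue changes by $\Theta(\zeta\log(1/\zeta))+O(\zeta)$, which is positive for small $\zeta$. So no follower was discarded. $\square$

**Proof of Corollary 4.2.** The vector $q^*$ solves (10) for $s=q_1^*$. That problem is symmetric in the followers and has a unique solution, so their sales and prices are equal. If $x_1<1$, then $g=0$ gives $p_j^*-p_1^*=x_1-x_j$. Otherwise, $p_j^*-p_1^*=\delta_j\ge x_1-x_j$ by Lemma 5.3. $\square$

**Proof of Theorem 4.3.** For part 1, take a global maximizer $q$ of $\widetilde\pi$. After an exchange of coordinates, we may assume $q_1$ is the largest. As in part 1 of Lemma 5.3, $q$ is positive, $g=0$, and $x_j\le1/2$. It suffices to show that $q\in K$, and Lemma 3.1 does so if $x_1\le1$.

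If $x_1>1$, then $g=0$ gives $\phi(x_j)\ge\phi(x_1)>2$. So $x_j<1/4$, and (18) and (K1) hold. By Lemma 5.2, $D\le\frac43(1-\sigma)$ at any root $\sigma$. For a root above $1/\alpha$, this gives

$$\Big(\alpha-\frac1\sigma\Big)D\le\frac43\Big(\alpha-\frac1\sigma\Big)(1-\sigma)\le\frac43(\sqrt\alpha-1)^2<1.$$

By (12), $S'>0$ at every root. The root is therefore unique, and $q\in K$.

For part 2, evaluate (3) at $(1-1/\alpha,0,\dots,0)$ and use (11) to obtain $\overline\pi\sim\alpha$. Next, $\alpha q^L(1-q^L)=1$ gives $q^L\le2/\alpha$ and, as in [6],

$$p^L=y_1+\frac1{1-q^L}+2\log(1-q^L)+\log\alpha.$$

Single-product revenue is at most $R_0+2$ on $(0,q^L]$. For large $\alpha$, it is at most $p^L$ on $[q^M,1)$ and at least $p^L(1-2/\alpha)$ at $q^M$. Therefore $R_1=\log\alpha+y_1+1+o(1)$.

Let $q$ maximize (P). A single-product maximizer, padded with zeros, lies in $K$ but is not optimal by Lemma 5.3. So $\underline\pi>R_1$. Since $R_1\to\infty$, (11) forces $x_1>2$ for large $\alpha$. Then (13) gives $x_1\ge\alpha-2$.

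Because $q_1\in I$, the single-product version of (K2) at $\sigma=1/\alpha$ gives

$$1-q_1\le x_1e^{1-x_1}\le\alpha e^{3-\alpha}.$$

Thus $x_1=\alpha-o(1)$. Using the first inequality again gives $q_0\le(1+o(1))\alpha e^{1-\alpha}$. Lemma 5.3 gives $p_j^*\ge1/q_0-1/4$, which proves the price bound.

If $q$ were clear, we would have $p_1^*=1/q_0-x_1$. For large $\alpha$ this contradicts (2), which gives $p_1^*\le y_1+\alpha+o(1)$. So $q$ is a tipping point.

Finally, $q_1\in I$ and $q_0\le1-q_1$ imply $p_1^*q_1\le R_1$. By (6), each follower earns $p_j^*q_j\le e^{y_j+1/4}p_j^*e^{-p_j^*}$. Summing over the followers and applying the price bound proves the upper bound on $\underline\pi-R_1$. $\square$

**Proof of Theorem 4.4.** At the uniform price $1+R_0$, every equilibrium has total sales at least as large as they would be without network effects. So $\underline\pi\ge R_0$. Next, fix the price of product $i$ and send all other prices to infinity. Every limit of equilibria is an equilibrium for product $i$ alone, and the other products earn nonnegative revenue. So $\underline\pi\ge R_i$.

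For the upper bound, assume $n\ge2$, since the case $n=1$ is immediate. Fix $p$, and relabel the products so that $\alpha_1w_1=\max_i\alpha_iw_i$. Define $\psi_i$ and $L_i$ using $\alpha_i$, and put

$$G(t)=t+\sum_jL_j(w_jt),\qquad S(\sigma)=\sigma+G\big(\psi_1(\sigma)/w_1\big).$$

This is well defined because $w_j\psi_1(\sigma)/w_1\le1/(e\alpha_j)$. The smallest root $s$ gives an equilibrium $q$ with $q_1=s$ and $\alpha_jq_j\le1$. It suffices to show that $\widetilde\pi(q)\le M+3/2$.

We first check that $s$ belongs to the set $I$ for product 1. Take $\sigma<s$ and let $\kappa=\psi_1(\sigma)/\psi_1(s)$. If $\kappa\le1$, then $\kappa(1-s)<1-\sigma$. If $\kappa>1$, convexity gives $\kappa(1-s)=\kappa G(q_0)\le G(\kappa q_0)<1-\sigma$. So $s\in I$.

Suppose $\alpha_1>4$ and $s\le q^L$. Then $s<1/2$ and $\alpha_1s\le1/(1-s)$. By (11),

$$\widetilde\pi(q)\le R_0+\frac s{1-s}+(1-s)\le R_0+\frac32.$$

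In every other case, $u=1-q_0>s$ also belongs to $I$. Put $\theta=s/u$. By Theorem 4.1 for one product,

$$p_1s\le\theta u\,(y_1+\alpha_1u-\log u+\log q_0)-u\theta\log\theta\le\theta R_1-\theta\log\theta.$$

The rescaled follower sales $q_j/(1-\theta)$ sum to $u$, and their revenue without network effects is at most $R_0$. Since $\sum_j\alpha_jq_j^2\le1-\theta$, we obtain

$$\sum_jp_jq_j\le(1-\theta)R_0-(1-\theta)\log(1-\theta)+(1-\theta).$$

Adding the two bounds and maximizing over $\theta$ gives $\widetilde\pi(q)\le M+\log(1+e)<M+3/2$. $\square$
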